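# Prediction Bands for the Dynamic Functional Factor Model: Unit Roots, Weak Factors, and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simultaneous prediction bands are studied for a curve time series driven by finitely many autoregressive factors. A band is constructed whose coverage probability, conditional on the $T$ observed curves, differs from the nominal level by $O_P(\sqrt{(h+\rho)/T})$, where $h$ is the forecast horizon and $\rho$ is a noise-to-signal ratio. The bound is uniform over stationary, nearly integrated, integrated, and cointegrated factors. Normality, errors of finite rank, separated eigenvalues, and knowledge of the number of factors are not required. The band approaches the infeasible exact band at the same rate, which is shown to be minimax. Uniformly valid bands exist if and only if the largest horizon and the largest noise-to-signal ratio are both $o(T)$.

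**Keywords:** Conditional coverage, Functional time series, Minimax rate, Prediction band, Unit root, Weak factor

**JEL Classification:** C32, C38, C53

## 1 Introduction

Yield curves are commonly forecast by extracting a few factors and fitting an autoregression to them. Two features of such data complicate the measurement of forecast uncertainty. The leading factors are close to being integrated, and the remaining ones can be hard to distinguish from noise.

Otto and Salish (2019) derived prediction bands for a dynamic functional factor model. Their Theorem 3 gives an asymptotically exact pointwise interval and a conservative simultaneous band. It assumes a fixed horizon, a stable autoregression, a known number of factors, Gaussian errors of finite rank, distinct eigenvalues, and that each factor has a larger variance than the entire error term. In their application, the nominal 85% band covers every curve, and a unit root is not rejected for the first two factors. Otto and Salish (2026) identify the model through autocovariances and select its dimensions consistently, again for a fixed stable autoregression.

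Asymptotically exact bands are available for stationary functional time series at a fixed horizon. Aue et al. (2015) proposed calibrating a band on past forecast errors. Paparoditis and Shang (2023) and Hörmann et al. (2021) proved that bootstrap procedures estimate the conditional law of the future curve consistently. Diquigiovanni et al. (2021) and Yu et al. (2026) bounded the coverage error of conformal prediction regions for weakly dependent curves. For scalar series, rates for conformal intervals were obtained by Zhai et al. (2026) and He and Yang (2026) under stationarity or mixing conditions. Mas and Roche (2026) derived minimax rates for point prediction in stationary functional autoregressions. These papers do not require a factor structure, but their guarantees do not extend uniformly to unit roots and growing horizons.

Such uniformity has its limits. Kemp (1999) showed that estimation error does not vanish from the forecast error of a nearly integrated autoregression when the horizon is proportional to the sample size. Müller and Watson (2016) constructed unconditionally valid prediction sets for horizons of that order. For impulse responses of an observed vector autoregression, Montiel Olea and Plagborg-Møller (2021) showed that direct regressions are robust to persistence at horizons $o(T)$, under a high-level nonsingularity condition on the design matrix.

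In this paper, we determine when conditionally valid bands exist in the dynamic functional factor model and how accurately they can be estimated. Theorem 1 replaces the conservative limit of Otto and Salish (2019) by a two-sided finite-sample bound of order $\sqrt{(h+\rho)/T}$, with no logarithmic factor, and removes all the restrictions of their theorem listed above. Its constants do not depend on the location or multiplicity of the autoregressive roots or on any eigenvalue gap. Theorem 2 gives lower bounds for arbitrary bands. To our knowledge, neither the uniform validity nor the rate was previously known.

Several ingredients are borrowed. Direct regression is used for the same reason as in Montiel Olea and Plagborg-Møller (2021), and the calibration is that of split conformal bands. Surplus principal components are allowed, as in Moon and Weidner (2015) and Liao et al. (2026), although here their number may be almost of order $T$. The design matrix is controlled by the block small-ball method of Simchowitz et al. (2018), combined with a growth inequality of the type studied by Turán (1984).

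Section 2 sets out the model, and Section 3 shows that the principal component scores recover the factors without any eigenvalue separation. Section 4 presents the band and the main theorem. Lower bounds follow in Section 5, and Section 6 concludes. All proofs are in the Appendix.

## 2 The factor model with persistent and weak factors

Let $H=L^2([a,b])$, with inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|$ for its norm and for operator norms, and $|\cdot|$ for Euclidean and Frobenius norms. The curves $Y_1,\dots,Y_T$ are generated by

$$Y_t(r)=\mu(r)+\Psi'(r)F_t+\epsilon_t(r),\qquad F_t=\nu+\sum_{i=1}^pA_iF_{t-i}+\eta_t, \tag{1}$$

where $\Psi=(\psi_1,\dots,\psi_K)'$. The matrix $A_p$ may vanish, so $p$ is only an upper bound on the lag order. We fix $p$, a level $\alpha\in(0,1/2)$, and a constant $M\ge1$. Everything else may depend on $T$.

**Assumption 1.** *(a) The functions $\mu$, $\psi_l$, and $\epsilon_t$ are continuous. The loadings are orthonormal, $\langle\epsilon_t,\psi_l\rangle=0$, and $1\le K\le M$.*

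*(b) The sequences $\{\eta_t\}$ and $\{\epsilon_t\}$ are i.i.d. with mean zero. They are independent of each other and of the initial values $F_0,\dots,F_{1-p}$, which are otherwise arbitrary. The matrix $\Sigma=Var[\eta_t]$ is positive definite, and $\tau^2=E\|\epsilon_t\|^2<\infty$.*

*(c) The eigenvalues of the companion matrix of $A_1,\dots,A_p$ have modulus at most $1+M/T$.*

Part (c) admits stable, local-to-unity, seasonal, and repeated unit roots, with any cointegration rank and any drift. The covariance operator $C_\epsilon$ of the errors may have infinite rank and repeated eigenvalues. The weakness of the factors is measured by

$$\rho=\tau^2\Big(\|\Sigma^{-1/2}\|^2+\sum_{i=1}^p\|\Sigma^{-1/2}A_i\|^2\Big).$$

For bounded coefficients, $\rho$ has the order of the total error variance divided by the smallest innovation variance. It is finite in every fixed model, and we allow it to diverge with $T$.

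Let $F_{t+h|t}$ be the forecast obtained by iterating (1) with future innovations set to zero, and let $Y_{t+h|t}=\mu+\Psi'F_{t+h|t}$. By Assumption 1(a), this curve is a function of $Y_t,\dots,Y_{t-p+1}$. With $\Phi_0=I_K,\Phi_1,\dots$ denoting the impulse response matrices, the forecast error and its variance are

$$e_t(r)=Y_{t+h}(r)-Y_{t+h|t}(r)=\Psi'(r)\sum_{i=0}^{h-1}\Phi_i\eta_{t+h-i}+\epsilon_{t+h}(r),\qquad \omega^2(r)=E[e_t^2(r)].$$

Bands are required on a nonempty closed set $\mathcal R\subseteq[a,b]$ on which $\omega>0$, and all suprema over $r$ refer to this set. A singleton gives a pointwise interval, and $\mathcal R=[a,b]$ gives a band for the whole curve.

**Assumption 2.** *(a) Every variable $Z$ of the form $v'\eta_t$ or $\langle w,\epsilon_t\rangle$ satisfies $E[Z^4]\le M(E[Z^2])^2$.*

*(b) There are linear functionals $\ell_u$, indexed by a $\sigma$-finite measure space, on a linear space $\mathcal E$ containing the paths of $\epsilon_t$, such that $\ell_u(\epsilon_t)$ is jointly measurable with mean zero, and*

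$$\sup_r\frac{|f(r)|}{\omega(r)}\le\Big(\int\ell_u(f)^4\,du\Big)^{1/4}\quad\text{for all }f\in\mathcal E,\qquad \int E[\ell_u(\epsilon_t)^4]\,du\le M.$$

Part (b) is a condition on the regularity of the paths. It holds for some $M$ if $\omega$ is bounded away from zero, $E[\epsilon_t^4(r)]$ is bounded, and $E|\epsilon_t(r)-\epsilon_t(s)|^4\le C|r-s|^{1+\gamma}$ for some $\gamma>0$. Indeed, the fractional Sobolev embedding then allows the $\ell_u$ to be scaled point evaluations and increments. Errors as rough as Brownian motion are thus included.

Let $R_t=\sup_r|e_t(r)|/\omega(r)$, with distribution function $G$ and $(1-\alpha)$-quantile $q$.

**Assumption 3.** *$G$ is Lipschitz continuous with constant $M$, and $|G(x)-G(q)|\ge|x-q|/M$ whenever $|x-q|\le1/M$.*

**Lemma 1.** *Let Assumption 1 hold with Gaussian $\eta_t$ and $\epsilon_t$.*

*(a) If Assumption 2(b) holds, then Assumptions 2(a) and 3 hold with a constant that depends only on $M$ and $\alpha$.*

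*(b) If $C_\epsilon$ has rank $k<\infty$, then Assumption 2(b) holds for every $h$ with constant $3k^2$.*

Hence every model in Theorem 3 of Otto and Salish (2019) satisfies our assumptions, with one constant for all horizons. Here their orthogonality condition on the two Gaussian sequences is read as independence, which their formula for the conditional mean uses. Continuity serves only to make suprema measurable and can be dropped for errors of finite rank.

## 3 The functional principal components without separation

The sample is divided into four parts of length $n=\lfloor T/4\rfloor$. Let $\widehat C_Y$ be the sample covariance operator of $Y_1,\dots,Y_n$, centered at their mean and with divisor $n$. Denote its eigenvalues by $\widehat\lambda_1\ge\widehat\lambda_2\ge\dots$ and corresponding orthonormal eigenfunctions by $\widehat\psi_1,\widehat\psi_2,\dots$. Ties, including those at zero, are resolved in any measurable way. For every $t$, define the scores

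$$\widehat F_t^J=(\langle Y_t,\widehat\psi_1\rangle,\dots,\langle Y_t,\widehat\psi_J\rangle)'.$$

Under our assumptions, the first $K$ eigenfunctions need not estimate the loadings. A sufficiently long score vector nevertheless contains the factors up to a small i.i.d. error. Put $J^*=K+\lfloor8\rho\rfloor$.

**Lemma 2.** *Consider any sequence of models satisfying Assumptions 1 and 2(a) with $(1+\rho)/T\to0$. With probability tending to one, there are an affine map $\mathcal L$ and functions $w_1,\dots,w_K\in H$, determined by the model and by $Y_1,\dots,Y_n$, such that*

$$\mathcal L(\widehat F_t^{J^*})=F_t+\upsilon_t\quad\text{for all }t,\qquad \upsilon_t=(\langle w_1,\epsilon_t\rangle,\dots,\langle w_K,\epsilon_t\rangle)',$$

*and $\sum_{l=1}^K\langle C_\epsilon w_l,w_l\rangle=O_P(\tau^2/T)$.*

The remainder $\upsilon_t$ contains no multiple of $F_t$, so it stays small outside the estimation period even if the factors trend. The map $\mathcal L$ need not be estimated, since a regression on the scores absorbs it.

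## 4 Predictions and exact prediction bands

If the model were known, the band $B^\pm(r)=Y_{T+h|T}(r)\pm q\,\omega(r)$ would have conditional coverage exactly $1-\alpha$. A feasible band $\widehat B=(\widehat B^-,\widehat B^+)$ is assessed by

$$\mathrm{err}(\widehat B)=\Big|P\big(\widehat B^-(r)\le Y_{T+h}(r)\le\widehat B^+(r)\text{ for all }r\in\mathcal R\,\big|\,Y_1,\dots,Y_T\big)-(1-\alpha)\Big|$$

and

$$\mathrm{dist}(\widehat B)=\max_\pm\,\sup_r\frac{|\widehat B^\pm(r)-B^\pm(r)|}{\omega(r)}.$$

Since $e_T$ is independent of the data, the conditional coverage lies between $G(q-\mathrm{dist}(\widehat B))$ and $G(q+\mathrm{dist}(\widehat B))$. Therefore,

$$\mathrm{err}(\widehat B)\le M\,\mathrm{dist}(\widehat B). \tag{2}$$

For $j=2,3,4$, let $I_j=\{(j-1)n+p,\dots,jn-h\}$. Each set has $m=n-h-p+1$ elements, and $\mathrm{av}_I$ denotes the average over $t\in I$. Given a maximal number of components $\bar J$, the band is computed in three steps.

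*Regression.* For each $J\le\bar J$ and each $r$, regress $Y_{t+h}(r)$ on a constant and $\widehat F_t^J,\dots,\widehat F_{t-p+1}^J$ over $t\in I_2$, taking the solution of minimal norm in case of collinearity. Let $\widehat Y^J_{t+h|t}(r)$ be the resulting forecast from origin $t$.

*Selection.* Compute the out-of-sample final prediction error

$$V_J(r)=(1+J/T)\,\widehat\omega_J^2(r),\qquad \widehat\omega_J^2(r)=\mathrm{av}_{I_3}\big(Y_{t+h}(r)-\widehat Y^J_{t+h|t}(r)\big)^2,$$

and let $\widehat J$ minimize $\sup_r\{V_J(r)/\min_{J'\le\bar J}V_{J'}(r)\}$. If some $\widehat\omega_J$ vanishes on $\mathcal R$, then $\widehat J=1$ and the band may be chosen arbitrarily.

*Calibration.* Let $\widehat q$ be the $\lceil(1-\alpha)m\rceil$-th smallest of the numbers

$$\sup_r\frac{|Y_{t+h}(r)-\widehat Y^{\widehat J}_{t+h|t}(r)|}{\widehat\omega_{\widehat J}(r)},\qquad t\in I_4,$$

and set

$$\widehat B^\pm(r)=\widehat Y^{\widehat J}_{T+h|T}(r)\pm\widehat q\;\widehat\omega_{\widehat J}(r). \tag{3}$$

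**Theorem 1.** *For every $\pi\in(0,1)$, there are constants $c,C>0$, depending only on $\pi$, $M$, $p$, and $\alpha$, with the following property. If Assumptions 1–3 hold, $K+8\rho\le\bar J$, and $h+\bar J\le cT$, then the band (3) satisfies*

$$P\bigg(\mathrm{err}(\widehat B)+\mathrm{dist}(\widehat B)\le C\sqrt{\frac{h+\rho}{T}}\bigg)\ge1-\pi .$$

The bound does not increase with $\bar J$. The choice $\bar J=\lfloor T/\log T\rfloor$ therefore adapts to the unknown $K$ and $\rho$, without loss in the rate, whenever $\rho=o(T/\log T)$. In any fixed model that satisfies the assumptions, the conditional coverage is then $1-\alpha+O_P(\sqrt{h/T})$ for $h=o(T)$. No test for unit roots or cointegration is involved.

**Remark 1.** In the Gaussian model of Otto and Salish (2019), the centered curves span $L$ dimensions, and their simultaneous band has limiting half-width $(\chi^2_{L,1-\alpha})^{1/2}\omega(r)$. The Cauchy–Schwarz inequality gives $q^2\le\chi^2_{L,1-\alpha}$, so (3) is asymptotically never wider. Moreover, Markov's inequality gives

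$$q\le E[R_t]/\alpha\le(K^{1/2}+M^{1/4})/\alpha. \tag{4}$$

For errors of a given regularity $M$, the factor $q$ thus stays bounded as $L$ grows, whereas the chi-squared factor grows like $\sqrt L$.

## 5 Lower bounds for prediction bands

We now allow any band that is a measurable function of the data. It need not be symmetric or finite.

**Theorem 2.** *There are constants $c>0$ and $M_0$, depending only on $\alpha$, such that the following holds for all $T\ge2$ and every band $\widehat B$. All models referred to are stationary and Gaussian and satisfy Assumptions 1–3 with $M=M_0$.*

*(a) For every $h\ge1$, there is a model with $K=1$ and $\rho=0$ in which*

$$P\big(\mathrm{err}(\widehat B)\ge c\min\{1,\sqrt{h/T}\}\big)\ge c.$$

*(b) Let $h=1$ and $\bar\rho>0$. Each of the inequalities*

$$P\big(\mathrm{dist}(\widehat B)\ge c\min\{1,\sqrt{\bar\rho/T}\}\big)\ge\tfrac12,\qquad P\big(\mathrm{err}(\widehat B)\ge c\min\{1,\bar\rho/T\}\big)\ge\tfrac12$$

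*holds in some model with $K=2$ and $\rho\le\bar\rho$.*

Fix $M\ge M_0$. Let $\mathcal P_T$ consist of all pairs of a model and a horizon that satisfy Assumptions 1–3 with $h\le\bar h_T$ and $\rho\le\bar\rho_T$, where $\bar h_T\in\mathbb N$.

**Corollary 1.** *Bands with $\mathrm{err}(\widehat B)\to0$ in probability, uniformly over $\mathcal P_T$, exist if and only if $\bar h_T+\bar\rho_T=o(T)$. In that case, the minimax rate in probability for $\mathrm{dist}$ over $\mathcal P_T$ is $\sqrt{(\bar h_T+\bar\rho_T)/T}$. If $\bar\rho_T=O(\bar h_T)$, this is also the minimax rate for $\mathrm{err}$.*

Since the lower bounds use only stationary Gaussian models with known $K$, there is no cost in the rate for allowing unit roots, non-Gaussian shocks, and an unknown number of factors.

## 6 Conclusion

Exact simultaneous prediction in the dynamic functional factor model requires neither stationarity nor separated eigenvalues. It is possible precisely when the horizon and the noise-to-signal ratio are small relative to the sample size, and a direct regression on principal component scores attains the optimal rate.

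Some questions remain open. The term $\rho$ has been shown to be necessary at $h=1$, and its influence at a single long horizon may be smaller. For the coverage error alone, the contribution of weak factors is located only between $\rho/T$ and $\sqrt{\rho/T}$. Finally, sample splitting sacrifices constant factors, and the numerical performance of the band has not been examined here.

## References

Aue, A., Norinho, D. D., and Hörmann, S. (2015). On the prediction of stationary functional time series. *Journal of the American Statistical Association*, 110:378–392.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158:75–94.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *The Annals of Statistics*, 42:1787–1818.

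Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46.

Diquigiovanni, J., Fontana, M., and Vantini, S. (2021). Distribution-free prediction bands for multivariate functional time series: An application to the Italian gas market. arXiv:2107.00527.

He, S. and Yang, Y. (2026). Conformal prediction for multi-step forecasting: Conditional coverage and sharp score calibration rates. arXiv:2611.12004.

Hörmann, S., Kuenzer, T., and Rice, G. (2021). Estimating the conditional distribution in functional regression problems. arXiv:2105.01412.

Kemp, G. C. R. (1999). The behavior of forecast errors from a nearly integrated AR(1) model as both sample size and forecast horizon become large. *Econometric Theory*, 15:238–256.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015:12991–13008.

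Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liao, Y., Tong, X., Wang, W., and Xiu, D. (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Montiel Olea, J. L. and Plagborg-Møller, M. (2021). Local projection inference is simpler and more robust than you think. *Econometrica*, 89:1789–1823.

Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica*, 83:1543–1579.

Müller, U. K. and Watson, M. W. (2016). Measuring uncertainty about long-run predictions. *Review of Economic Studies*, 83:1711–1740.

Otto, S. and Salish, N. (2019). A dynamic functional factor model for yield curves: Identification, estimation, and prediction. Working paper, July 5, 2019.

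Otto, S. and Salish, N. (2026). Approximate factor models for functional time series. arXiv:2201.02532, version of September 2026.

Paparoditis, E. and Shang, H. L. (2023). Bootstrap prediction bands for functional time series. *Journal of the American Statistical Association*, 118:972–986.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Proceedings of the 31st Conference on Learning Theory*.

Turán, P. (1984). *On a New Method of Analysis and Its Applications*. Wiley.

Yu, Y., Zou, S., Pulkkinen, T., and Chen, Y. (2026). Stable multivariate functional time series prediction for major geomagnetic indices. arXiv:2606.14417.

Zhai, P. S., Cheng, M., and Wu, W. B. (2026). Conformal coverage of time series: Validity and inference. arXiv:2609.33868.

## Appendix: Proofs

Up to and including the proof of Theorem 1, we condition on the initial values, on which no constant will depend. Let $\mathcal F_t=\sigma(\eta_s,\epsilon_s:1\le s\le t)$. The letters $c,C$ denote positive constants that depend only on $M,p,\alpha$, and $T$ is taken to be large. Stochastic orders refer to arbitrary sequences of models, initial values, and horizons with $h/T\to0$.

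If the coordinates of $Z$ are affine in finitely many $\eta_t$ and $\langle w,\epsilon_t\rangle$, then

$$\|Z\|_{L^4}\le C\|Z\|_{L^2}. \tag{A.1}$$

For scalar $Z$, this follows from Assumption 2(a) by expanding the fourth moment. Minkowski's inequality extends it to any dimension.

Put $\xi_t=\Sigma^{-1/2}\eta_t$, $d=Kp+1$, and $X_t=(1,F_t',\dots,F_{t-p+1}')'$. Then $X_t=\mathbf AX_{t-1}+\mathbf B\xi_t$, where the eigenvalues of $\mathbf A$ have modulus at most $1+M/T$. For a set $I\subseteq\{0,\dots,T\}$ of at least $T/8$ consecutive integers, let

$$\widehat\Gamma_I=\mathrm{av}_I\,X_tX_t',\qquad \Gamma_I=E[\widehat\Gamma_I].$$

The matrix $\Gamma_I$ is positive definite, because $v'X_t$ has positive variance for $t\ge p$ unless it involves only the constant. Three auxiliary results are needed.

**Lemma A.1.** *(a) $E[X_sX_s']\preceq C\Gamma_I$ for $\max I<s\le T$.*

*(b) For every $\pi\in(0,1)$, there is $\theta>0$ such that $P(\widehat\Gamma_I\succeq\theta\Gamma_I)\ge1-\pi$ for all large $T$, uniformly over the models.*

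*Proof.* Let $g_j=v'\mathbf A^jW$ for a vector $v$ and a matrix $W$, and let $S(N)=\sum_{0\le j<N}|g_j|^2$. For $1\le k\le T$, the eigenvalues of $\mathbf A^k$ have modulus at most $e^M$, so its characteristic polynomial has bounded coefficients. By the Cayley–Hamilton theorem,

$$|g_s|^2\le C\sum_{i=1}^d|g_{s-ik}|^2,\qquad s\ge dk.$$

Let $d\le N\le N'\le T$. Summing over $N\le s<N+k$ with $k=\lfloor N/d\rfloor\ge N/(2d)$ gives $S(N+k)\le CS(N)$, which can be iterated. Alternatively, we may take $s=N$ and average over $1\le k\le N/d$. These two operations give

$$S(N')\le C(N'/N)^CS(N),\qquad |g_N|^2\le CS(N)/N. \tag{A.2}$$

For (a), first take $W=E[X_{\min I}]$. Then (A.2) gives $(E[v'X_s])^2\le C\,\mathrm{av}_I(E[v'X_t])^2$. From now on, take $W=\mathbf B$, so that $Var[v'X_t]=S(t)$. At least half of the elements of $I$ exceed $T/20$. Hence

$$Var[v'X_s]\le S(T)\le C\,\mathrm{av}_IVar[v'X_t],$$

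and (a) follows.

For (b), fix an integer $k$ and choose $k$ disjoint runs of length $k'=\lfloor(|I|-1)/k\rfloor$ in $I\setminus\{\min I\}$. Given the shocks preceding a run, the sum of $(v'X_t)^2$ over the run has expectation at least

$$\sum_{i=1}^{k'}S(i)\ge cTk^{-C}S(T),$$

by (A.2). By (A.1) and the Paley–Zygmund inequality, it is at least half its conditional expectation with conditional probability at least $c$. Consequently,

$$P\big(v'\widehat\Gamma_Iv<ck^{-C}S(T)\big)\le(1-c)^k. \tag{A.3}$$

Let $\Gamma^0=\mathrm{av}_IVar[X_t]$ and $\Lambda=2d/\pi$. Markov's inequality, applied to the trace after standardizing on the range of $\Gamma^0$, shows that

$$\mathcal B=\big\{\mathrm{av}_I(X_t-EX_t)(X_t-EX_t)'\preceq\Lambda\Gamma^0\big\}$$

has probability at least $1-\pi/2$. On $\mathcal B$, we have $\widehat\Gamma_I\preceq4\Lambda\Gamma_I$.

Fix $v$ with $v'\Gamma_Iv=1$. If $v'\Gamma^0v\le1/(16\Lambda)$, then the triangle inequality gives $(v'\widehat\Gamma_Iv)^{1/2}\ge\sqrt{15/16}-1/4>1/2$ on $\mathcal B$. Otherwise, $S(T)\ge1/(16\Lambda)$, and (A.3) applies. In both cases,

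$$P\big(\mathcal B\cap\{v'\widehat\Gamma_Iv<\varepsilon^2\}\big)\le(1-c)^k,\qquad \varepsilon^2=ck^{-C}/\Lambda.$$

The unit sphere of the norm $(v'\Gamma_Iv)^{1/2}$ has a net of mesh $\varepsilon/(4\sqrt\Lambda)$ with at most $(12\sqrt\Lambda/\varepsilon)^d$ points. This number is polynomial in $k$, so the union bound over the net is below $\pi/2$ for some $k$ depending only on $\pi,M,p$. Passing from the net to the sphere by means of $\widehat\Gamma_I\preceq4\Lambda\Gamma_I$ proves (b) with $\theta=\varepsilon^2/4$. □

The next lemma is a version of the lower bounds of Koltchinskii and Mendelson (2015).

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. centered elements of a separable Hilbert space with covariance operator $C_\zeta$ and $E\langle\zeta_t,w\rangle^4\le\kappa\langle C_\zeta w,w\rangle^2$ for all $w$. For $\lambda>0$,*

$$P\Big(\tfrac12C_\zeta\preceq\frac1N\sum_{t=1}^N\zeta_t\otimes\zeta_t+\lambda\,\mathrm{Id}\Big)\ge1-32\sqrt{\frac{\kappa\,\mathrm{tr}\,C_\zeta}{\lambda N}}.$$

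*Proof.* It suffices to consider directions with $\langle C_\zeta w,w\rangle=1$ and $\|w\|^2\le1/\lambda$. The function $g(x)=\min\{x^2,\kappa\}$ is $2\sqrt\kappa$-Lipschitz. Since $g(x)\ge x^2-x^4/(4\kappa)$, we have $E[g(\langle\zeta_t,w\rangle)]\ge3/4$. By symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12), the expected supremum over these $w$ of the difference between the sample mean and the expectation of $g(\langle\zeta_t,w\rangle)$, in absolute value, is at most $8\sqrt{\kappa\,\mathrm{tr}\,C_\zeta/(\lambda N)}$. Markov's inequality at level $1/4$ completes the proof. □

Let $\Omega=\sum_{i<h}\Phi_i\Sigma\Phi_i'$ and $z_t=\Omega^{-1/2}\sum_{i<h}\Phi_i\eta_{t+h-i}$. Then

$$e_t(r)=\Psi'(r)\Omega^{1/2}z_t+\epsilon_{t+h}(r),\qquad |\Omega^{1/2}\Psi(r)|\le\omega(r),$$

which gives the bound on $E[R_t]$ in (4).

Suppose that $g(r)=\sum_i\epsilon_i(r)f_i$ is a finite sum with coefficients $f_i$ in a vector space with seminorm $[\,\cdot\,]$. Applying Assumption 2(b) after any linear functional dominated by the seminorm, and using the Hahn–Banach theorem, we obtain

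$$[g(r)]\le\omega(r)\Big(\int\Big[\sum_i\ell_u(\epsilon_i)f_i\Big]^4du\Big)^{1/4}. \tag{A.4}$$

For random vectors $y_t$ and $I\in\{I_2,I_3\}$, define $\bar y^2=\mathrm{av}_I\|y_t\|_{L^4}^2$ and

$$Z_I(y)=|\mathrm{av}_I\,y_tz_t'|,\qquad U_I(y)=\Big(\int|\mathrm{av}_I\,y_t\ell_u(\epsilon_{t+h})|^4du\Big)^{1/4}.$$

By (A.4),

$$|\mathrm{av}_I\,y_te_t(r)|\le\omega(r)\big(Z_I(y)+U_I(y)\big). \tag{A.5}$$

**Lemma A.3.** *(a) If $y_t$ is a function of the sequence $\{\eta_s\}$ and of $\epsilon_1,\dots,\epsilon_t$, then $\|U_I(y)\|_{L^4}\le C\bar y/\sqrt T$.*

*(b) If $y_t$ is $\mathcal F_t$-measurable, then $\|Z_I(y)\|_{L^4}\le C\bar y\sqrt{h/T}$. If $y_t$ is a fixed linear function of $\epsilon_t,\dots,\epsilon_{t-p+1}$, then $h$ can be replaced by $1$.*

*(c) The function $\bar\omega^2(r)=\mathrm{av}_{I_3}e_t^2(r)$ satisfies $\sup_r|\bar\omega^2(r)/\omega^2(r)-1|=O_P(\sqrt{h/T})$.*

*Proof.* Martingale differences $\zeta_t$ in a Hilbert space satisfy $\|\sum_t\zeta_t\|_{L^4}\le C(\sum_t\|\zeta_t\|_{L^4}^2)^{1/2}$, with a constant free of the dimension (Burkholder 1988). For (a), apply this to $y_t\ell_u(\epsilon_{t+h})$, whose two factors are independent, and integrate the fourth power over $u$.

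For (b), apply it to $y_tz_t'$ on each residue class modulo $h$, and combine the classes by the Cauchy–Schwarz inequality. In the special case, split $y_t$ into its $p$ lags, each of which has $L^4$ norm at most $\|y_t\|_{L^4}$. Each lag, multiplied by $z_t'$, is a martingale difference sequence once all $\eta_s$ are included in the filtration.

For (c), expand $e_t^2(r)$. Since $z_t$ is $(h-1)$-dependent with bounded fourth moments, $\mathrm{av}_{I_3}z_tz_t'=I_K+O_P(\sqrt{h/T})$. The cross term is at most $2\omega^2(r)U_{I_3}(z)$, and (a) applies to it. For the last term, symmetrize with independent random signs $s_t$. Using Assumption 2(b) once in each factor gives

$$\sup_r\frac{|\mathrm{av}_{I_3}s_t\epsilon_{t+h}^2(r)|}{\omega^2(r)}\le\Big(\iint\big(\mathrm{av}_{I_3}s_t\ell_u(\epsilon_{t+h})\ell_{u'}(\epsilon_{t+h})\big)^4du\,du'\Big)^{1/4}.$$

By the inequalities of Khintchine and Minkowski, the expectation over the signs is at most $Cm^{-1}(\sum_{t\in I_3}\int\ell_u(\epsilon_{t+h})^4du)^{1/2}$. This variable has expectation at most $C/\sqrt T$. □

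For $I=I_j$, we also use (a) and (b) conditionally on $\mathcal F_{(j-1)n}$, with the same proof.

### Proof of Lemma 1

Assumption 2(a) holds with constant 3. The variable $R_t$ is the supremum of the absolute value of a separable centered Gaussian process with unit variances, and $E[R_t]\le C$. For such a supremum, Corollary 2.1 in Chernozhukov et al. (2014) states that

$$P(|R_t-x|\le y)\le4y(E[R_t]+1)$$

for all $x$ and all $y\ge0$. This is the Lipschitz condition.

Let $\Phi_{\mathcal N}$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell 1975) gives $G(x+y)\ge\Phi_{\mathcal N}(\Phi_{\mathcal N}^{-1}(G(x))+y)$ for $y\ge0$. With $z=\Phi_{\mathcal N}^{-1}(1-\alpha)$, it follows that $G(q+y)\ge\Phi_{\mathcal N}(z+y)$ and $G(q-y)\le\Phi_{\mathcal N}(z-y)$. This proves (a).

For (b), let $(\lambda_l,v_l)$, $l\le k$, be the eigenpairs of $C_\epsilon$ with $\lambda_l>0$. On the span of the $v_l$, take $\ell_l(f)=k^{1/4}\lambda_l^{-1/2}\langle f,v_l\rangle$ with counting measure. Since $\sum_l\lambda_lv_l^2(r)\le\omega^2(r)$, two applications of the Cauchy–Schwarz inequality give the first condition in Assumption 2(b). Finally, $\sum_lE[\ell_l(\epsilon_t)^4]=3k^2$. □

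### Proof of Lemma 2

Let $\sigma^2=\lambda_{\min}(\Sigma)$, so that $\tau^2\le\rho\sigma^2$. Let $\widehat C_F$ and $\widehat C_\epsilon$ be the centered sample covariances of $F_t$ and $\epsilon_t$ for $t\le n$. All inequalities below hold with probability tending to one.

Put $I=\{0,\dots,n-1\}$. The matrix $n^{-1}\sum_{t\le n}\Gamma_I^{-1/2}X_{t-1}\xi_t'$ has expected squared norm $dK/n$. By Lemma A.1(b), the residual covariance from regressing $\xi_t$ on $X_{t-1}$ is therefore $I_K+o_P(1)$. Since $F_t-\bar F-\eta_t$ is linear in $X_{t-1}$, it follows that $\widehat C_F\succeq\Sigma/2$.

Chebyshev's inequality and (A.1) give $\mathrm{tr}\,\widehat C_\epsilon\le2\tau^2$. The compression of $\widehat C_Y$ to the orthogonal complement of the loadings is $\widehat C_\epsilon$. By the min-max principle,

$$\widehat\lambda_{J^*+1}\le\frac{\mathrm{tr}\,\widehat C_\epsilon}{J^*+1-K}\le\frac{\sigma^2}4 .$$

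Choose an orthonormal basis $v_1,\dots,v_K$ of the span of the loadings that diagonalizes $\widehat C_F$, with eigenvalues $s_j\ge\sigma^2/2$. The variables $f_{j,t}=\langle v_j,Y_t-\bar Y\rangle$ depend only on the factors, and

$$\widehat C_Yv_j=s_jv_j+g_j,\qquad g_j=\frac1n\sum_{t=1}^nf_{j,t}\epsilon_t,\qquad E\big[\|g_j\|^2\,\big|\,\{\eta_t\}\big]=\frac{s_j\tau^2}n.$$

Let $Q$ project onto the orthogonal complement of $\widehat\psi_1,\dots,\widehat\psi_{J^*}$. As in Davis and Kahan (1970), we use the identity $(s_j-\widehat C_Y)Qv_j=-Qg_j$. Since $\widehat\lambda_{J^*+1}\le s_j/2$, it gives $\|Qv_j\|\le2\|g_j\|/s_j$. Hence

$$\gamma^2:=\sum_js_j\|Qv_j\|^2=O_P(\tau^2/T),\qquad \sum_l\|Q\psi_l\|^2=\sum_j\|Qv_j\|^2\le\frac{2\gamma^2}{\sigma^2}=o_P(1).$$

For $w$ in the range of $Q$, we have $\langle w,\epsilon_t-\bar\epsilon\rangle=\langle w,Y_t-\bar Y\rangle-\sum_jf_{j,t}\langle w,Qv_j\rangle$. Therefore,

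$$\langle\widehat C_\epsilon w,w\rangle\le2(\widehat\lambda_{J^*+1}+\gamma^2)\|w\|^2\le\sigma^2\|w\|^2 .$$

Lemma A.2 with $\lambda=\sigma^2$, together with $E\|\bar\epsilon\|^2=\tau^2/n$, gives $C_\epsilon\preceq2\widehat C_\epsilon+4\sigma^2\mathrm{Id}$. Thus,

$$\sum_l\langle C_\epsilon Q\psi_l,Q\psi_l\rangle\le6\sigma^2\sum_l\|Q\psi_l\|^2\le12\gamma^2.$$

Finally, let $\Theta=(\langle Q\psi_l,\psi_k\rangle)_{l,k}$, for which $\|\Theta\|\le1/2$. For every $t$,

$$\big(\langle\psi_l-Q\psi_l,Y_t-\mu\rangle\big)_{l\le K}=(I_K-\Theta)F_t-\big(\langle Q\psi_l,\epsilon_t\rangle\big)_{l\le K}.$$

The left-hand side is affine in $\widehat F_t^{J^*}$. Multiplication by $(I_K-\Theta)^{-1}$ completes the proof. □

### Proof of Theorem 1

Put $\delta^2=(h+\rho)/T$. By (2), it suffices to show that $\mathrm{dist}(\widehat B)=O_P(\delta)$ along every sequence with $K+8\rho\le\bar J$ and $(h+\bar J)/T\to0$. Indeed, counterexamples to the theorem with $c=1/k$ and $C=k$, $k\in\mathbb N$, would form such a sequence. Note that $J^*\le\bar J$ and $J^*\le CT\delta^2$.

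*Step 1: The design.* Orthonormalize $\widehat\psi_1,\dots,\widehat\psi_J$ successively with respect to $\langle C_\epsilon\cdot,\cdot\rangle$, discarding null elements. Let $N_t^J$ collect the inner products of the resulting functions with $\epsilon_t,\dots,\epsilon_{t-p+1}$, and put $N_t=N_t^{\bar J}$. These vectors are nested in $J$. Given $\mathcal F_n$, and for $t\ge n+p$, the vector $N_t^J$ is centered, has identity covariance, and has at most $pJ$ entries.

Let $\mathcal V$ be the space of pairs $f=(v,w)$, each representing the sequence $f_t=v'X_t+w'N_t$. For $j=2,3$, define

$$|f|_j^2=v'\Gamma_{I_j}v+|w|^2,\qquad \|f\|_{I_j}^2=\mathrm{av}_{I_j}f_t^2 .$$

By Lemma A.1(a), $|f|_3\le C|f|_2$. Almost surely, the regressors based on $J$ scores are linear in $X_t$ and $N_t^J$ for all $t\ge n+p$. They span a subspace $\mathcal V_J$ of $\mathcal V$.

We claim that, for a sufficiently small constant $\theta>0$, the event

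$$\mathcal A=\big\{\|f\|_{I_j}^2\ge\theta|f|_j^2\text{ for all }f\in\mathcal V\text{ and }j=2,3\big\}$$

eventually has probability as close to one as desired. Consider the Gram matrix of $(\Gamma_{I_j}^{-1/2}X_t,N_t)$ over $I_j$. Its first diagonal block is controlled by Lemma A.1(b). Vectors $N_t$ spaced $p$ periods apart are conditionally i.i.d., so Lemma A.2 with $\lambda=1/4$ bounds the eigenvalues of the second block from below by $1/(4p)$, except with probability $O(\sqrt{\bar J/T})$. Given $\mathcal F_n$ and all $\eta_s$, each coordinate of $N_t$ is i.i.d. over $t$ with mean zero and variance one. The off-diagonal block thus has expected squared norm at most $dp\bar J/m\to0$. This proves the claim.

It now suffices to establish the stochastic orders on $\mathcal A$, with $\theta$ fixed. Expectations are never conditioned on $\mathcal A$.

*Step 2: The regressions.* Let $\Pi_Jy\in\mathcal V_J$ be the least squares fit to $(y_t)_{t\in I_2}$, which is linear in $y$. Define the $\mathcal F_{2n}$-measurable elements

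$$D^J(r)=\sum_{l=1}^K\psi_l(r)D^{J,l}+\Pi_J\epsilon_{\cdot+h}(r),\qquad D^{J,l}=\Pi_JF_{l,\cdot+h}-F_{l,\cdot+h|\cdot},$$

of $\mathcal V$. On $\mathcal A$, the fit is unique in $\mathcal V$ and reproduces constants, so that $D_t^J(r)=\widehat Y^J_{t+h|t}(r)-Y_{t+h|t}(r)$ for $t\ge n+p$. Put

$$d_J(r)=\frac{|D^J(r)|_3}{\omega(r)},\qquad \beta_J=\Big(\int|\Pi_J\ell_u(\epsilon_{\cdot+h})|_3^4\,du\Big)^{1/4},\qquad x_J=1+\frac J{h+\rho}.$$

We show that

$$\max_{J\le\bar J}x_J^{-3/5}\beta_J=O_P(\delta),\qquad \sup_rd_{J^*}(r)=O_P(\delta). \tag{A.6}$$

Let $W_t^J$ stack $\Gamma_{I_2}^{-1/2}X_t$ and $N_t^J$. For $f=\Pi_Jy$, the normal equations give $\|f\|_{I_2}^2=\mathrm{av}_{I_2}f_ty_t$. Hence, on $\mathcal A$,

$$|\Pi_Jy|_2\le\theta^{-1}|\mathrm{av}_{I_2}W_t^Jy_t|. \tag{A.7}$$

In particular, $\beta_J\le C\theta^{-1}U_{I_2}(W^J)$. The variable $U_{I_2}(W^J)$ is nondecreasing in $J$, and its $L^4$ norm is at most $C\sqrt{J/T}$ by Lemma A.3(a) and (A.1). With $J_k=\min\{\bar J,\lceil2^k(h+\rho)\rceil\}$, it follows that

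$$E\Big[\sum_{k\ge0}2^{-3k/5}U_{I_2}(W^{J_k})\Big]\le C\delta.$$

Since $J\le J_k$ when $x_J\le2^k<2x_J$, the first part of (A.6) follows.

Write $g_t(r)=Y_{t+h|t}(r)$. Replacing each $F_s$ in this forecast by $F_s+\upsilon_s$ from Lemma 2 gives an element of $\mathcal V_{J^*}$. It differs from $g_t(r)$ by

$$\sum_{k=1}^{\min\{h,p\}}\sum_{j=k}^p\Psi'(r)\Phi_{h-k}A_j\upsilon_{t+k-j}.$$

Because $|\Sigma^{1/2}\Phi_i'\Psi(r)|\le\omega(r)$ for $i<h$, each summand is bounded by $\omega(r)\|\Sigma^{-1/2}A_j\|\,|\upsilon_{t+k-j}|$. For $s>n$, the moment $E[|\upsilon_s|^2|\mathcal F_n]$ does not depend on $s$ and is $O_P(\tau^2/T)$. By the least squares property,

$$\sup_r\|\Pi_{J^*}g(r)-g(r)\|_{I_2}/\omega(r)=O_P(\sqrt{\rho/T}),$$

and on $\mathcal A$ the same holds for $|\cdot|_2$. Furthermore, (A.5), (A.7), and Lemma A.3, applied separately to the two parts of $W^{J^*}$, give

$$\sup_r|\Pi_{J^*}e(r)|_2/\omega(r)=O_P\big(\sqrt{h/T}+\sqrt{J^*/T}\big).$$

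As $D^{J^*}=\Pi_{J^*}g-g+\Pi_{J^*}e$, the second part of (A.6) follows.

*Step 3: Evaluation at later dates.* Let $\mathcal G$ be $\mathcal F_{2n}$ or $\mathcal F_{3n}$, and let $J$ be $\mathcal G$-measurable. Suppose that a random seminorm $[\,\cdot\,]$ on $\mathcal V$ satisfies $E([f]^4|\mathcal G)\le\kappa^4|f|_3^4$ for every $\mathcal G$-measurable $f$, with nonrandom $\kappa$. Then there is a variable $\chi$ such that

$$[D^J(r)]\le\chi\,\omega(r)\big(d_J(r)+\beta_J\big)\ \text{ for all }r,\qquad \|\chi\|_{L^4}\le C\kappa. \tag{A.8}$$

To see this, take a $|\cdot|_3$-orthonormal basis $f^{(i)}$ of the span of $D^{J,1},\dots,D^{J,K}$. By (A.4), the first term of $D^J(r)$ has $|\cdot|_3$-norm at most $\omega(r)(d_J(r)+\beta_J)$. Expand it in this basis, and apply (A.4) with $[\,\cdot\,]$ to the second term. This gives (A.8) with

$$\chi=\Big(\sum_i[f^{(i)}]^2\Big)^{1/2}+\beta_J^{-1}\Big(\int[\Pi_J\ell_u(\epsilon_{\cdot+h})]^4du\Big)^{1/4},$$

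where $0/0=0$. The moment bound follows by conditioning on $\mathcal G$.

First, use $[f]=Z_{I_3}(w'N)+U_{I_3}(w'N)$ and $\mathcal G=\mathcal F_{2n}$. Lemma A.3 permits $\kappa=C/\sqrt T$. The resulting variables $\chi_J$ satisfy $E[\sum_JJ^{-4/3}T^2\chi_J^4]\le C$, so that $\max_JJ^{-1/3}\chi_J=O_P(T^{-1/2})$. For the remaining part of $f$, (A.5) and Lemma A.3 give

$$|\mathrm{av}_{I_3}v'X_te_t(r)|\le\chi_0\,\omega(r)|f|_3,$$

with a single variable $\chi_0=O_P(\sqrt{h/T})$. Put $\gamma_J=\chi_0+\chi_J$. Since $h+\rho\ge1$, we have $J^{1/3}T^{-1/2}\le x_J^{1/3}\delta$, and therefore

$$|\mathrm{av}_{I_3}D_t^J(r)e_t(r)|\le\gamma_J\,\omega^2(r)\big(d_J(r)+\beta_J\big),\qquad \max_Jx_J^{-1/3}\gamma_J=O_P(\delta). \tag{A.9}$$

Second, use $[f]=\|w'N\|_{I_3}$, for which $\kappa=C$. Since $E[\mathrm{av}_{I_3}|\Gamma_{I_3}^{-1/2}X_t|^2]=d$, equations (A.6) and (A.8) give

$$\sup_r\|D^{J^*}(r)\|_{I_3}/\omega(r)=O_P(\delta). \tag{A.10}$$

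*Step 4: The selection.* On $\mathcal A$,

$$\widehat\omega_J^2(r)=\bar\omega^2(r)-2\,\mathrm{av}_{I_3}D_t^J(r)e_t(r)+\|D^J(r)\|_{I_3}^2 .$$

By (A.6) and (A.9), there is a nonnegative variable $\Xi=O_P(1)$ such that, for all $J$ and $r$,

$$\frac{\widehat\omega_J^2(r)-\bar\omega^2(r)}{\omega^2(r)}\ge\frac\theta2d_J^2(r)-\frac{2\gamma_J^2}\theta-2\gamma_J\beta_J\ge\frac\theta2d_J^2(r)-\Xi\,\delta^2x_J^{14/15}.$$

By Lemma A.3(c), we may assume that $1/2\le\bar\omega^2/\omega^2\le2$. We have $J/T=\delta^2(x_J-1)\le1$. Young's inequality gives $4\Xi x^{14/15}\le(x-1)/2+\Xi'$ for all $x\ge1$, with $\Xi'=O_P(1)$. It follows that

$$\frac{V_J(r)}{\bar\omega^2(r)}\ge1+\frac\theta4d_J^2(r)+\frac J{2T}-\Xi'\delta^2\qquad\text{for all }J\text{ and }r. \tag{A.11}$$

In particular, all $\widehat\omega_J$ are positive, outside an event of vanishing probability.

On the other hand, (A.6), (A.9), and (A.10) give $V_{J^*}/\bar\omega^2\le1+O_P(\delta^2)$ uniformly in $r$. Together with (A.11), this shows that the selection criterion at $J^*$ is $1+O_P(\delta^2)$. The same then holds at $\widehat J$, so that $V_{\widehat J}/\bar\omega^2\le1+O_P(\delta^2)$ uniformly in $r$. Inserting this into (A.11) bounds $d_{\widehat J}$ and gives $\widehat J/T=O_P(\delta^2)$, that is, $x_{\widehat J}=O_P(1)$. With (A.6) and Lemma A.3(c), we conclude that

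$$\sup_rd_{\widehat J}(r)+\beta_{\widehat J}+\sup_r\Big|\frac{\widehat\omega_{\widehat J}(r)}{\omega(r)}-1\Big|=O_P(\delta). \tag{A.12}$$

*Step 5: The calibration.* For $s\in I_4\cup\{T\}$, let $\Delta_s=\sup_r|D_s^{\widehat J}(r)|/\omega(r)$. Apply (A.8) with $\mathcal G=\mathcal F_{3n}$ and $[f]=|w'N_s|$, and note that $E|\Gamma_{I_3}^{-1/2}X_s|^2\le C$ by Lemma A.1(a). This bounds $\Delta_s$ by $\sup_rd_{\widehat J}(r)+\beta_{\widehat J}$ times a variable with expectation at most $C$. By (A.12),

$$\Delta_T+\mathrm{av}_{I_4}\Delta_s=O_P(\delta). \tag{A.13}$$

The variable $\Delta_s$ is $\mathcal F_s$-measurable, and $R_s$ is independent of $\mathcal F_s$. For nonrandom $x$, the bounded variables

$$1\{R_s\pm\Delta_s\le x\}-G(x\mp\Delta_s)$$

are therefore $\mathcal F_{s+h}$-measurable with conditional mean zero given $\mathcal F_s$. Their average over $I_4$ has variance at most $2h/m$.

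Let $y>0$ be a constant. By Assumption 3 and (A.13),

$$\mathrm{av}_{I_4}1\{R_s+\Delta_s\le q+y\delta\}\ge1-\alpha+y\delta/M-O_P(\delta),$$

$$\mathrm{av}_{I_4}1\{R_s-\Delta_s\le q-y\delta\}\le1-\alpha-y\delta/M+O_P(\delta),$$

where the tail bounds for the remainders do not depend on $y$. The statistics $\sup_r|e_s(r)-D_s^{\widehat J}(r)|/\omega(r)$ lie between $R_s-\Delta_s$ and $R_s+\Delta_s$. Taking $y$ large shows that their empirical $(1-\alpha)$-quantile is $q+O_P(\delta)$. By (4) and (A.12), replacing $\omega$ by $\widehat\omega_{\widehat J}$ gives $\widehat q=q+O_P(\delta)$. Finally,

$$\mathrm{dist}(\widehat B)\le\Delta_T+\sup_r\big|\widehat q\,\widehat\omega_{\widehat J}(r)/\omega(r)-q\big|=O_P(\delta).\qquad\square$$

### Proof of Theorem 2

Let $\varphi_0,\varphi_1,\dots$ be the orthonormal cosine basis of $H$, where $\varphi_0$ is a positive constant. With a band $\widehat B$, associate the possibly empty or unbounded interval

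$$[l,u]=\Big[\sup_r\widehat B^-(r)/\varphi_0,\ \inf_r\widehat B^+(r)/\varphi_0\Big].$$

Let $\xi$ be standard normal with density $\phi$, and put $\varepsilon_0=\min\{\alpha,1/2-\alpha\}/2$. If $|P(-y\le\xi\le x)-(1-\alpha)|\le\varepsilon_0$, then

$$0<\Phi_{\mathcal N}^{-1}(1/2+\varepsilon_0)\le\min\{x,y\}\le\Phi_{\mathcal N}^{-1}(1-\alpha/4).$$

In that case, with $x\phi(x)=0$ at infinity,

$$x\phi(x)+y\phi(y)\ge c_0 \tag{A.14}$$

for some $c_0\in(0,1)$ that depends only on $\alpha$.

*Proof of (a).* For $\vartheta\in[0,1/2]$, let $P_\vartheta$ be the model $Y_t=\varphi_0F_t$, where $F_t$ is a stationary centered Gaussian AR(1) process with coefficient $A_\vartheta=e^{-(1-\vartheta)/h}$ and innovation standard deviation $e^{\vartheta/\sqrt h}$. The assumptions hold by Lemma 1. Given the data, $F_{T+h}$ is normal with mean $m_\vartheta=e^{\vartheta-1}F_T$ and variance $w_\vartheta^2=e^{2\vartheta/\sqrt h}\sum_{i<h}A_\vartheta^{2i}$. Denoting derivatives in $\vartheta$ by dots,

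$$\frac{\dot w_\vartheta}{w_\vartheta}=\frac1{\sqrt h}+\frac{\sum_{i<h}(i/h)A_\vartheta^{2i}}{\sum_{i<h}A_\vartheta^{2i}}\in\big[e^{-2}/2,\,2\big].$$

Fix the data, and let $f(\vartheta)$ be the conditional coverage under $P_\vartheta$. If the interval is empty, then $f=0$. Otherwise, with $x=(u-m_\vartheta)/w_\vartheta$ and $y=(m_\vartheta-l)/w_\vartheta$,

$$\dot f(\vartheta)=-\frac{\dot w_\vartheta}{w_\vartheta}\big(x\phi(x)+y\phi(y)\big)-\frac{\dot m_\vartheta}{w_\vartheta}\big(\phi(x)-\phi(y)\big).$$

Let $c_1=e^{-2}c_0/4$ and $\mathcal B=\{|F_T|\le c_1w_0\}$. Under $P_0$, the ratio $F_T/w_0$ is centered normal with variance $1/(1-e^{-2})$. Hence $p_0=P_0(\mathcal B)>0$ depends only on $\alpha$.

On $\mathcal B$, we have $|\dot f|\le2$, and (A.14) gives $\dot f\le-c_1$ wherever $f$ is within $\varepsilon_0$ of $1-\alpha$. Let $0<\vartheta\le\varepsilon_0/4$. If $|f(0)-(1-\alpha)|\le\varepsilon_0/2$, then $f$ stays within $\varepsilon_0$ of $1-\alpha$ on $[0,\vartheta]$, and $f(\vartheta)\le f(0)-c_1\vartheta$. Thus, for all data in $\mathcal B$, at least one of $f(0)$ and $f(\vartheta)$ differs from $1-\alpha$ by $c_1\vartheta/2$ or more.

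The logarithms of the two stationary variances differ by at most $4\vartheta$. Moreover, $|A_\vartheta-A_0|\le\vartheta/h$ and $E_0[F_t^2]\le Ch$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most $C\vartheta^2(1+T/h)$. Choose $\vartheta=c_2\min\{1,\sqrt{h/T}\}$, with $c_2\le\varepsilon_0/4$ so small that Pinsker's inequality bounds the total variation distance by $p_0/2$. Then

$$P_0\big(\mathrm{err}(\widehat B)\ge c_1\vartheta/2\big)+P_\vartheta\big(\mathrm{err}(\widehat B)\ge c_1\vartheta/2\big)\ge p_0/2,$$

which proves (a).

*Proof of (b).* Let $k=1+\lfloor\min\{\bar\rho,T\}/16\rfloor\le T$. Take independent i.i.d. sequences $Z_t\sim\mathcal N(0,I_k)$ and $\xi_t\sim\mathcal N(0,1)$. For nonzero $\beta\in\mathbb R^k$ and $\sigma\in(0,1]$, set

$$Y_t=(\beta'Z_{t-1}+\xi_t)\varphi_0+\sigma\sum_{j=1}^kZ_{j,t}\varphi_j .$$

With $v=\beta/|\beta|$, this is model (1) with $\psi_1=\varphi_0$, $\psi_2=\sum_jv_j\varphi_j$, and

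$$F_{2,t}=\sigma v'Z_t,\qquad F_{1,t}=(|\beta|/\sigma)F_{2,t-1}+\xi_t.$$

The error term has coordinates $\sigma(I_k-vv')Z_t$, and $\rho=(k-1)(1+|\beta|^2)$. Thus $\rho\le\bar\rho$ whenever $|\beta|^2\le15$.

In Assumption 2(b), take the functionals to be sufficiently large multiples of the $k$ coordinates. If $\sigma$ is small enough, uniformly in $\beta$, then the integral in that assumption is at most one, and $\varphi_0\le\omega\le2\varphi_0$. Lemma 1(a) gives the remaining assumptions.

Give $\beta$ the prior $\mathcal N(0,I_k/T)$, under which $P(|\beta|^2>15)\le1/15$. Given the data and $Z_0$, the conditional mean $g=\beta'Z_T$ of $F_{1,T+1}$ has a normal posterior with variance

$$s^2=Z_T'\Big(TI_k+\sum_{t=0}^{T-1}Z_tZ_t'\Big)^{-1}Z_T\ge\frac{|Z_T|^2}{T+\sum_{t=0}^{T-1}(Z_t'Z_T)^2/|Z_T|^2}.$$

The numerator is $\chi^2_k$, and the sum in the denominator is $\chi^2_T$. Hence $s^2\ge c_3k/T$ with probability at least $0.9$, for an absolute constant $c_3>0$.

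The center of the exact band is $g\varphi_0$. If $\mathrm{dist}(\widehat B)\le\varepsilon$, then $g$ lies within $2\varepsilon$ of the midpoint of $\widehat B/\varphi_0$ at a fixed $r$. This has posterior probability at most $4\varepsilon/s$. On $\{s^2\ge c_3k/T\}$, that bound is at most $0.1$ when $\varepsilon$ is a small multiple of $\sqrt{k/T}$.

For the coverage, put $f(g)=P(l\le g+\xi\le u)$, with $l$ and $u$ held fixed, and let

$$\zeta=\frac\sigma{\varphi_0}\sup_r\Big|\sum_{j=1}^kZ_{j,T+1}\varphi_j(r)\Big|.$$

The coverage event contains $\{l+\zeta\le F_{1,T+1}\le u-\zeta\}$ and is contained in $\{l-\zeta\le F_{1,T+1}\le u+\zeta\}$. The conditional coverage therefore differs from $f(g)$ by at most $E[\zeta]$.

Let $\varepsilon\le\varepsilon_0$. Since $f$ is unimodal or monotone, the set $\{g:|f(g)-(1-\alpha)|\le\varepsilon\}$ consists of at most two intervals. On each of them, $f''\le-c_0$ by (A.14), while $f$ varies by at most $2\varepsilon$. Each has length at most $4\sqrt{\varepsilon/c_0}$, so the set has posterior probability at most $8\sqrt{\varepsilon/c_0}/s$. On $\{s^2\ge c_3k/T\}$, this is at most $0.1$ when $\varepsilon$ is a small multiple of $k/T$. Choose $\sigma$ so small that also $E[\zeta]\le\varepsilon/2$. Outside the set, we then have $\mathrm{err}(\widehat B)\ge\varepsilon/2$.

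For either loss, the claimed lower bound and the inequality $|\beta|^2\le15$ thus hold together with probability at least $0.81-1/15>1/2$, averaged over the prior. Some $\beta$ with $0<|\beta|^2\le15$ therefore has the required property. □

### Proof of Corollary 1

If $\bar h_T+\bar\rho_T=o(T)$, apply Theorem 1 with $\bar J=\lceil M+8\bar\rho_T\rceil$. Otherwise, $\bar h_T/T$ or $\bar\rho_T/T$ is bounded away from zero along a subsequence, and Theorem 2 excludes uniform validity.

The lower bound for $\mathrm{dist}$ follows from Theorem 2(a) with $h=\bar h_T$, inequality (2), and Theorem 2(b). If $\bar\rho_T=O(\bar h_T)$, then Theorem 2(a) alone gives the lower bound for $\mathrm{err}$. □
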